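# WORST-CASE RATES OF A STOCHASTIC APPROXIMATION WITH PAIRWISE MIXING OR $k$-WISE INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

We study the Robbins–Monro procedure $X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n)$ when the dependence of $\{Y_n\}$ is restricted only two, or $k$, terms at a time. Under Watanabe's drift and growth conditions, his two-point mixing condition alone gives convergence. For a fixed root, centred noise and the standard gain of order $1/n$, the mean-square error is then $O(n^{-2/3})$, and this order is attained in $\mathbf R^3$.

Suppose next that the $Y_n$ are $k$-wise independent and that $\Phi_n$ is the gradient of $|x|^2/2$ plus a convex function with bounded $\kappa$-Lipschitz gradient. Then the worst mean-square error at time $n$, over all dimensions, has the exact order
$$\min\{n^{-2/3},\ (nk)^{-1/2},\ \kappa^{1/2}n^{-1}\}\qquad(2\le k\le n,\ \kappa\ge1).$$
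It is not improved by averaging these iterates, nor, for the last iterate, by other deterministic gains in $(0,1)$. In contrast, if the noise is additive and the convex potential does not vary with $n$, the worst order under the two-point condition is $n^{-1}\log^2n$, in every dimension and without smoothness.

## 1. Introduction.

This paper takes up a question suggested by Watanabe [17]. Given random vectors $Y_n$ and Borel maps $\Phi_n(x,y)$ with $x,\Phi_n\in\mathbf R^N$, one seeks a root $\theta_n$ of $\mathrm E\Phi_n(x,Y_n)=0$ by the procedure
$$X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n),\qquad X_1\text{ constant}.\tag{1.1}$$
The dependence conditions of [17] are of two kinds. Condition B6(ii) compares a single $Y_m$ with a single $Y_{m+n}$, whereas B6(i) and C3 compare the whole past with the whole future. The first kind already gives sample means the mean-square error $O(1/n)$, but both theorems of [17] also use the second kind.

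*What does (1.1) achieve under the two-point condition alone? If something is lost, how many observations must be jointly independent to recover it?*

We show that, in the setting of Theorem 2 of [17], convergence survives but the rate does not. The exact worst-case rate is $n^{-2/3}$. For the class of strongly convex problems defined in Section 3, with unrestricted dimension, the classical error $1/n$ is multiplied, up to absolute constants, by
$$\mu=\min\{n^{1/3},\ (n/k)^{1/2},\ \kappa^{1/2}\}.\tag{1.2}$$
So, if no bound on $\kappa$ is imposed, independence of order $n^{1/3}$ is worth no more than pairwise independence, and the rate $1/n$ returns only when $k$ is proportional to $n$. The upper bound $(n/k)^{1/2}$ needs only strong monotonicity and the growth condition. For convex potentials, the polynomial loss requires the nonlinear part to vary with the observation or with time. If it does neither, the factor is at most of order $\log^2n$.

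The rate $1/n$ for independent observations is classical; see [13] for nonsmooth losses. Borodin [2] treated mixing observations. Later error bounds for dependent data, such as [3], [4], [6] and [16], assume mixing, forgetting or martingale conditions relative to the whole past. They do not cover our situation, in which $Y_1,\dots,Y_k$ may determine all later observations. The closest result known to us is that of Narayanan [11], who showed that limited independence can increase the maximum of a random walk by a logarithmic factor.

Several of our tools are borrowed. Subtracting a filtered noise is standard [10]. Conditioning on a random set of observations resembles the device in [12]. The proof of Theorem 3 is a discrete relative of the half-derivative estimates for evolution inequalities in [14]. Losses that make the iterate store the sample and then steer it were used for independent data in [9] and [15].

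Section 2 contains four lemmas and Section 3 the assumptions. The upper and lower bounds are proved in Section 4. Section 5 gives two examples in low dimension.

## 2. Notations and lemmas.

We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean inner product, the Euclidean norm and the maximum norm. For random vectors, $(X,X')=\mathrm E\langle X,X'\rangle$ and $\|X\|^2=(X,X)$. Let $\mathcal A_n=\sigma(Y_n)$, and let $P_S$ be conditional expectation given $\{Y_j:j\in S\}$. Put
$$\phi(\mathcal A,\mathcal A')=\sup_{A\in\mathcal A'}\operatorname{ess\,sup}|P(A|\mathcal A)-P(A)|,\qquad 
\Lambda=1+4\sum_{n\ge1}\sup_m\phi^{1/2}(\mathcal A_m,\mathcal A_{m+n}).$$
The projection on a compact convex set $K$ is denoted by $\Pi_K$. A point $f\in K$ equals $\Pi_K(z)$ if and only if it maximizes $\langle z-f,\cdot\rangle$ on $K$.

We use the following standard fact, quoted in the proof of Lemma 2 of [17]. If $b_n\in(0,1]$, $b_n\to0$, $\sum b_n=\infty$, and $x_n,\varepsilon_n,v_n\ge0$, then
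$$x_{n+1}\le(1-b_n)x_n+b_n\varepsilon_n+v_n,\quad \varepsilon_n\to0,\quad\sum v_n<\infty\quad\Longrightarrow\quad x_n\to0.\tag{2.1}$$

**LEMMA 1.** *If each $\xi_j$ is centred, square integrable and $\mathcal A_j$-measurable, then $\|\sum\xi_j\|^2\le\Lambda\sum\|\xi_j\|^2$ for finite sums.*

PROOF. By Lemma 4 of [17] and its remark, $|(\xi_i,\xi_j)|\le2\phi^{1/2}(\mathcal A_i,\mathcal A_j)\|\xi_i\|\|\xi_j\|$. Use $2ab\le a^2+b^2$ and sum. ∎

The next proof uses a monotonicity argument in the manner of Etemadi [5].

**LEMMA 2.** *Let $\Lambda<\infty$, let $\xi_n$ be as in Lemma 1 with $\sup\|\xi_n\|<\infty$, and let $b_n$ be as in (2.1). Define $u_1=0$ and $u_{n+1}=(1-b_n)u_n+b_n\xi_n$. Then $\|u_n\|\to0$. If $\sum b_n^2<\infty$, then $u_n\to0$ a.s.*

PROOF. Lemma 1 gives
$$\|u_n\|^2\le\Lambda s_n\sup_j\|\xi_j\|^2,\qquad s_1=0,\quad s_{n+1}=(1-b_n)^2s_n+b_n^2,$$
and $s_n\to0$ by (2.1).

For the second assertion fix $\delta>0$. Divide the large integers into consecutive intervals $I_i=[n_i,n_{i+1})$ with $\delta\le\sum_{I_i}b_j\le2\delta$. Then $u_{n_{i+1}}=\rho_iu_{n_i}+S_i$, where $0\le\rho_i\le e^{-\delta}$ and $S_i=\sum_{I_i}c_j\xi_j$ with constants $0\le c_j\le b_j$. Put $S_i'=\sum_{I_i}b_j(|\xi_j|-\mathrm E|\xi_j|)$.

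By Lemma 1, $\sum_i(\|S_i\|^2+\|S_i'\|^2)<\infty$. Hence $S_i$, $S_i'$ and $u_{n_i}$ tend to zero a.s. For $n\in I_i$ we have $|u_n|\le|u_{n_i}|+S_i'+2\delta\sup\|\xi_j\|$. Let $\delta\to0$ along a sequence. ∎

The following is Hoeffding's decomposition [7], truncated at order $r$.

**LEMMA 3.** *Let $\{Y_n\}$ be $2r$-wise independent and $\|X\|<\infty$. The vectors $X_A=\sum_{S\subset A}(-1)^{|A\setminus S|}P_SX$, $|A|\le r$, are orthogonal. Moreover $P_SX=\sum_{A\subset S}X_A$ for $|S|\le r$, and $\sum_{|A|\le r}\|X_A\|^2\le\|X\|^2$.*

PROOF. For sets of size at most $r$, independence gives $P_SP_{S'}=P_{S\cap S'}$. Hence the maps $X\mapsto X_A$ are orthogonal projections with mutually orthogonal ranges. The formula for $P_SX$ is Möbius inversion. ∎

Finally we modify Joffe's construction [8] so that different sample paths have few values in common, even at different times.

**LEMMA 4.** *Let $2\le k\le T$, and let $F$ be a field with $q>T^4$ elements. There are a finite set $\mathcal S$ and maps $y_1,\dots,y_T:\mathcal S\to F$ with the following properties.*

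(i) *For $s$ uniform on $\mathcal S$, the $y_j(s)$ are uniform and $k$-wise independent.*

(ii) *If $s\ne s'$ and neither of the sequences $(y_j(s))_j$, $(y_j(s'))_j$ has a repetition, then they have fewer than $13k$ values in common.*

PROOF. Let $\mathcal S$ be the set of polynomials over $F$ of degree less than $k$. Put $y_j(s)=s(t_j)+d_j$ with distinct $t_j\in F$. Interpolation gives (i) for any shifts $d_j$.

Call $(i,j)$ a coincidence of $s,s'$ if $i\ne j$ and $y_i(s)=y_j(s')$. Choose the $d_j$ independently and uniformly. The probability that some $s,s'$ have $4k$ coincidences with pairwise disjoint index sets is at most $q^{2k}T^{8k}q^{-4k}<1$. Fix shifts for which this does not happen.

In the situation of (ii), each coincidence shares an index with at most two others. So there are fewer than $12k$ coincidences. Also $y_i(s)=y_i(s')$ for fewer than $k$ indices $i$. ∎

## 3. Assumptions.

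The condition on the gains and roots is

**A1:** $a_n>0$, $a_n\to0$, $\sum a_n=\infty$ and $|\theta_n-\theta_{n+1}|=o(a_n)$.

The conditions on the observations are

**B1:** $\Lambda<\infty$.

**B2:** Any $k$ of the $Y_n$ are independent, where $k\ge2$.

The drift and growth conditions involve constants $\alpha,\alpha_1,\sigma>0$ and Borel functions $\gamma_n$ and $\beta_n\ge0$.

**C1:** For all $x,y,n$,
$$\langle x-\theta_n,\Phi_n(x,y)\rangle\ge\alpha|x-\theta_n|^2+\langle x-\theta_n,\gamma_n(y)\rangle,$$
where $\mathrm E\gamma_n(Y_n)\to0$ and $\|\gamma_n(Y_n)\|\le\sigma$.

**C2:** For all $x,y,n$, $|\Phi_n(x,y)|^2\le\alpha_1|x-\theta_n|^2+\beta_n(y)$, where $\mathrm E\beta_n(Y_n)\le\sigma^2$.

For rates we use the normalization

**A2:** $a_n=1/(n+1)$, $\theta_n=0$, $\alpha=1$ and $\mathrm E\gamma_n(Y_n)=0$.

We then write $\Psi_n(x,y)=\Phi_n(x,y)-x$ and consider three further conditions.

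**D1:** $\langle x-x',\Psi_n(x,y)-\Psi_n(x',y)\rangle\ge0$ for all $x,x',y,n$, and $\gamma_n(y)=\Psi_n(0,y)$.

**D2:** $\Psi_n(\cdot,y)$ is the gradient of a convex function and is $\kappa$-Lipschitz, where $\kappa\ge1$, and $\gamma_n(y)=\Psi_n(0,y)$.

**D3:** $\Psi_n(x,y)=h'(x)+\gamma_n(y)$, where $h'(x)$ is a subgradient at $x$ of a fixed convex function $h\ge0$ with $h(0)=0$.

Let $\mathcal P(k,\kappa)$ be the class of problems $(\{\Phi_n\},\{Y_n\},X_1)$, in all dimensions, that satisfy B2, D2, $\mathrm E\Psi_n(0,Y_n)=0$, $|\Psi_n|\le1$ and $|X_1|\le1$.

REMARKS. (1) B1 is B6(ii) of [17], and C1, C2 are the conditions so named there. B2 implies B1 with $\Lambda=1$, and D2 implies D1. Members of $\mathcal P(k,\kappa)$ satisfy C1 and C2 with $\theta_n=0$, $\alpha=1$ and $\alpha_1=\sigma^2=2$.

(2) A problem with a fixed root, centred $\gamma_n(Y_n)$ and gain $c/(n+1)$, $c\alpha\ge1$, is reduced to A2 by translating $x$ and multiplying $\Phi_n$ by $c$.

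(3) Under A2, B1 and C1, any solution $\hat\theta$ of $\sum_{j\le n}\Phi_j(\hat\theta,Y_j)=0$ satisfies $|\hat\theta|\le|n^{-1}\sum_{j\le n}\gamma_j(Y_j)|$. Hence $\mathrm E|\hat\theta|^2\le\Lambda\sigma^2/n$. The losses found below are therefore caused by the recursion.

## 4. Results.

We abbreviate $\gamma_n(Y_n)$ to $\gamma_n$. The first theorem removes every condition on the whole past from Theorem 2 of [17].

**THEOREM 1.** *Under A1, B1, C1 and C2, $\mathrm E|X_n-\theta_n|^2\to0$. If also $\sum a_n^2<\infty$, then $|X_n-\theta_n|\to0$ a.s.*

PROOF. Each $X_n$ is square integrable by C2. We start from an index beyond which $a_n\le1$ and $b_n:=\alpha a_n/4\le1$. Put $x_n=X_n-\theta_n$ and $\xi_n=\gamma_n-\mathrm E\gamma_n$, and define $G_n$ by $x_{n+1}=x_n-a_n(G_n+\xi_n)$. Then
$$\langle x_n,G_n\rangle\ge\alpha|x_n|^2-\varepsilon_n|x_n|,\qquad|G_n|\le\alpha_1^{1/2}|x_n|+\zeta_n,$$
where $\varepsilon_n=|\mathrm E\gamma_n|+|\theta_n-\theta_{n+1}|/a_n\to0$ and $\zeta_n=\beta_n(Y_n)^{1/2}+|\xi_n|+\varepsilon_n$. Note that $\zeta_n$ is $\mathcal A_n$-measurable and $\sup\|\zeta_n\|<\infty$.

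Let $u_{n+1}=(1-a_n)u_n+a_n\xi_n$, starting from zero, and put $t_n=x_n+u_n$. Then $t_{n+1}=t_n-a_n(G_n+u_n)$, and
$$\langle t_n,G_n+u_n\rangle\ge\tfrac\alpha4|t_n|^2-C(\varepsilon_n^2+|u_n|^2)-|u_n|\zeta_n .$$
Since $|G_n+u_n|^2\le C(|t_n|^2+|u_n|^2+\zeta_n^2)$, for large $n$ we obtain
$$|t_{n+1}|^2\le(1-b_n)|t_n|^2+Cb_n\big(\varepsilon_n^2+|u_n|^2+|u_n|\zeta_n+a_n\zeta_n^2\big).\tag{4.1}$$
Take expectations. Lemma 2 and (2.1) give $\|u_n\|\to0$ and $\|t_n\|\to0$, which proves the first assertion.

Now let $\sum a_n^2<\infty$. Then a.s. $u_n\to0$ and $\sum a_n^2\zeta_n^2<\infty$. By Lemma 2 applied to $\zeta_n-\mathrm E\zeta_n$, the solution of $w_{n+1}=(1-b_n)w_n+b_n\zeta_n$ is a.s. bounded. Since $\zeta_n\ge0$, the solution with $|u_n|\zeta_n$ in place of $\zeta_n$ tends to zero. The other terms of (4.1) are covered by (2.1), so $t_n\to0$ a.s. ∎

In Theorems 2 and 3, $C$ depends only on $\Lambda,\alpha_1,\sigma$ and an upper bound for $|X_1|$. In particular it does not depend on $N$, $k$ or $\kappa$.

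**THEOREM 2.** *Suppose A2, B1, C1 and C2. Then:*

(i) $\mathrm E|X_n|^2\le Cn^{-2/3}$.

(ii) *Under B2 and D1, $\mathrm E|X_n|^2\le C(nk)^{-1/2}$ for $n\ge k$.*

(iii) *Under D2, $\mathrm E|X_n|^2\le C\kappa^{1/2}n^{-1}$.*

PROOF. C1 and C2 give $\|X_{j+1}\|^2\le(1-a_j+\alpha_1a_j^2)\|X_j\|^2+2\sigma^2a_j$, so $\sup\|X_j\|\le C$. Put $Z_j=jX_j$, $D_j=\Psi_j(X_j,Y_j)$ and $G_j=D_j-\gamma_j$. For a constant $B$ of the same kind as $C$,
$$Z_{j+1}=Z_j-D_j,\qquad\langle Z_j,G_j\rangle\ge0,\qquad\|D_j\|,\|G_j\|,\|\gamma_j\|\le B.\tag{4.2}$$

PROOF OF (i) AND (iii). Take a non-increasing sequence $b_j\in(0,1]$, and set $U_1=0$, $U_{j+1}=(1-b_j)U_j+\gamma_j$. By induction, the squared coefficients of $U_j$ have sum at most $1/b_j$. So $\|U_j\|^2\le C/b_j$ by Lemma 1.

The vector $\tilde Z_j=Z_j+U_j$ satisfies $\tilde Z_{j+1}=\tilde Z_j-G_j-b_jU_j$. Hence
$$\|\tilde Z_{j+1}\|^2\le\|\tilde Z_j\|^2+Cb_j^{1/2}\|\tilde Z_j\|+C+e_j,\qquad e_j=\max\{0,-2(\tilde Z_j,G_j)\}.$$
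Sum over $j$ and solve the resulting quadratic inequality for $\max_{j\le n}\|\tilde Z_j\|$. This yields
$$\|Z_n\|^2\le C\Big\{\Big(\sum_{j\le n}b_j^{1/2}\Big)^2+n+\sum_{j\le n}e_j+b_n^{-1}\Big\}.\tag{4.3}$$
By (4.2), $e_j\le2B\|U_j\|\le Cb_j^{-1/2}$. With $b_j=j^{-2/3}$ we get $\|Z_n\|^2\le Cn^{4/3}$, which is (i).

Under D2, the Baillon–Haddad inequality [1] gives $\langle X_j,G_j\rangle\ge|G_j|^2/\kappa$. Therefore
$$-2(\tilde Z_j,G_j)\le-\frac{2j}\kappa\|G_j\|^2+2\|U_j\|\|G_j\|\le\frac{C\kappa}{jb_j}.$$
Take $b_j=\min\{1,\kappa^{1/2}/j\}$. The two bounds on $e_j$ together give $e_j\le C\kappa^{1/2}$, and (4.3) proves (iii).

PROOF OF (ii). For $k\le3$ the assertion follows from (i). Let $k\ge4$ and $m=\lfloor k/2\rfloor-1$. Put $V_j(S)=\|Z_j-P_SZ_j\|^2$.

Fix $S\subset\{1,\dots,j-1\}$ with $|S|\le m$. Write $S'=S\cup\{j\}$ and
$$I=\|P_{S'}Z_j-P_SZ_j\|^2=V_j(S)-V_j(S').$$
The vector $\Psi_j(P_{S'}X_j,Y_j)$ is a square integrable function of $\{Y_i:i\in S'\}$, so it is orthogonal to $Z_j-P_{S'}Z_j$. Subtracting it from $D_j$ and using D1, we find $(Z_j-P_{S'}Z_j,D_j)\ge0$. Consequently
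$$V_{j+1}(S')\le V_j(S)-I+B^2,\qquad V_{j+1}(S)\le V_j(S)+2B\sqrt I+B^2.$$
Since $P_{S'}\gamma_j=\gamma_j$ and $P_S\gamma_j=0$, we have $|(Z_j,\gamma_j)|\le B\sqrt I$. Thus (4.2) gives
$$\|Z_{j+1}\|^2\le\|Z_j\|^2+2B\sqrt I+B^2.$$
For $0<p\le1$ we have $4B\sqrt I-pI\le4B^2/p$. The last three estimates therefore combine to
$$\|Z_{j+1}\|^2+(1-p)V_{j+1}(S)+pV_{j+1}(S')\le\|Z_j\|^2+V_j(S)+6B^2/p.\tag{4.4}$$

We now choose $S$ by an auxiliary randomization, independent of $\{Y_n\}$, and denote its average by $\operatorname{Av}$. Mark each positive integer independently with probability $p$, and number the marks in order. Choose independently a uniform residue modulo $m$. Call a mark a *reset* if its number has that residue. Put $S_1=\emptyset$ and
$$S_{j+1}=\begin{cases}S_j&\text{if $j$ is unmarked},\\ S_j\cup\{j\}&\text{if $j$ is marked but is not a reset},\\ \{j\}&\text{if $j$ is a reset}.\end{cases}$$
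Then $|S_j|\le m$, and whether $j$ is marked is independent of $S_j$. Let $Q_j=\|Z_j\|^2+\operatorname{Av}V_j(S_j)$.

Relative to (4.4), a reset at $j$ adds, by Lemma 3 with $r=m+1$,
$$V_{j+1}(\{j\})-V_{j+1}(S_j\cup\{j\})=\sum_{A\subset S_j\cup\{j\},\ A\not\subset\{j\}}\|(Z_{j+1})_A\|^2 .$$
Each such $A$ contains an index $i<j$. The probability that this $i$ is marked and $j$ is a reset is $p^2/m$. By Lemma 3 the average addition is thus at most $(p^2/m)\|Z_{j+1}\|^2$, and
$$Q_{j+1}\le Q_j+6B^2/p+(p^2/m)Q_{j+1}.$$
Take $p=(m/2n)^{1/2}$ and sum. We get $\max_{j\le n}Q_j\le2Q_1+12B^2n/p\le Cn(n/k)^{1/2}$, which is (ii). ∎

The next theorem is a nonlinear form of the Rademacher–Menshov inequality.

**THEOREM 3.** *Under A2, B1, C1, C2 and D3, $\mathrm E|X_n|^2\le Cn^{-1}\log^2(n+1)$.*

PROOF. Fix $n$ and use (4.2). For $1\le j<n$ put $h_j(z)=jh(z/j)$. We extend the recursion to all integers as follows.

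- For $j\le0$, let $Z_j=G_j=0$ and $h_j=h$. Let $\gamma_0=-Z_1$, and $\gamma_j=0$ for $j<0$.
- For $j\ge n$, redefine $Z_j=Z_n$, $G_j=\gamma_j=0$ and $h_j=0$.

For every $j$ we now have $Z_{j+1}=Z_j-G_j-\gamma_j$, and $G_j$ is a subgradient of $h_j$ at $Z_j$. Since $h$ is convex and $h\ge0=h(0)$, the functions $h_j$ decrease with $j$. With $H_j=h_j(Z_j)$, it follows that
$$\langle Z_j-Z_i,G_j\rangle\ge H_j-h_j(Z_i)\ge H_j-H_i\qquad(i\le j).$$
Put $A_r(i)=\sum_{i\le j<i+2^r}\langle Z_j-Z_i,\gamma_j\rangle$. Expanding the square step by step gives
$$|Z_{i+2^r}-Z_i|^2\le\sum_{i\le j<i+2^r}\big\{|G_j+\gamma_j|^2+2(H_i-H_j)\big\}-2A_r(i).$$
Sum over all integers $i$. Only finitely many $H_j$ are nonzero, so the terms $H_i-H_j$ cancel exactly. Thus
$$u_r:=\frac1{2^rn}\sum_i\|Z_{i+2^r}-Z_i\|^2\ \le\ c_r:=C+\frac2{2^rn}\Big|\sum_i\mathrm EA_r(i)\Big|.$$
Next, $A_0(i)=0$ and
$$A_{r+1}(i)=A_r(i)+A_r(i+2^r)+\langle Z_{i+2^r}-Z_i,R_i\rangle,\qquad R_i=\sum_{i+2^r\le j<i+2^{r+1}}\gamma_j .$$
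Lemma 1 gives $\sum_i\|R_i\|^2\le C2^rn$. By Schwarz's inequality, $c_{r+1}\le c_r+Cu_r^{1/2}\le c_r+Cc_r^{1/2}$. Hence $u_r\le c_r\le C(r+1)^2$.

Choose $r$ with $2n\le2^r<4n$. At least $2^{r-1}$ indices $i$ satisfy $i\le0$ and $i+2^r\ge n$. Therefore $\|Z_n\|^2\le2nu_r$, and the theorem follows. ∎

We turn to lower bounds. In the construction, each observation pushes the iterate along its own coordinate. The convex part of the loss rotates the accumulated error onto the coordinates that will be observed later, so that the new pushes add to it.

Let $k\ge2$, $L\ge1$ and $W$ be integers with
$$W\ge2000kL,\qquad W\ge16L^2.\tag{4.5}$$
Put $T=(L+1)W$ and $\eta=1/(8\sqrt W)$. In $\mathbf R^T$ let $\chi_j$ be the $j$-th unit vector. Let $u_i$ be the indicator vector of the $i$-th block $\{iW+1,\dots,(i+1)W\}$, $0\le i\le L$. With $\rho_i=(1+\lceil i/2\rceil)/2$, define for $1\le i<L$ and $0\le t\le W$
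$$w_i(t)=\Big(\rho_i-\frac t{2W}\Big)\Big(u_{i-1}\cos\frac{\pi t}{2W}+u_{i+1}\sin\frac{\pi t}{2W}\Big).$$
For $j=iW+t+1\le LW$ with $0\le t<W$, put $g_j=0$ if $i=0$, and $g_j=w_i(t)-w_i(t+1)$ otherwise. Let $z_1=0$ and $z_{j+1}=z_j+\chi_j-g_j$.

Since $\rho_1=\rho_2=1$ and $\rho_{i+2}=\rho_i+\frac12$, induction gives, for $i\ge1$,
$$z_j=w_i(t)+(\rho_{i+1}-1)u_i+\sum_{iW<l<j}\chi_l .$$
In particular $\langle z_j,g_j\rangle\ge|w_i(t)|(|w_i(t)|-|w_i(t+1)|)\ge(\rho_i-\frac12)/2$. Using $\rho_i\le i$ and differentiating $w_i$, we obtain for $j$ in block $i\ge1$
$$\langle z_j,g_j\rangle\ge\frac i8,\qquad|z_j|_\infty\le2i,\qquad|g_j|_\infty\le\frac{3i}W,\qquad|g_j|\le\frac{3i}{\sqrt W}.\tag{4.6}$$

Apply Lemma 4 with $q$ a power of $4$ such that $T^4<q\le4T^4$. Fix a subset $F_0\subset F$ with $\sqrt q$ elements. Call $s$ *good* if its values $y_j(s)$ are distinct and avoid $F_0$. A uniform $s$ fails to be good with probability at most $T^2/q+T/\sqrt q\le2/T$.

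Take $N=2q+1$, with an orthonormal basis consisting of $e$ and $e_y,e_y'$ $(y\in F)$. Define
$$v_y=e_y+e_y'\quad(y\notin F_0),\qquad v_y=-q^{-1/2}\sum_{z\notin F_0}(e_z+e_z')\quad(y\in F_0).$$
Then $\sum_yv_y=0$ and $|v_y|\le\sqrt2$. For good $s$, let $J_s$ be the linear isometry with $J_s\chi_j=e_{y_j(s)}$. Lemma 4, (4.5) and (4.6) show that, for distinct good $s,s'$ and all $z\in\mathbf R^T$,
$$|\langle J_sz,J_{s'}g_l\rangle|\le13k\,|z|_\infty\frac{3L}W\le\frac{|z|_\infty}{50}.\tag{4.7}$$
Finally put
$$f_{s,j}=-\eta e+J_sg_j\quad(s\text{ good},\ W<j\le LW),\qquad\Delta=\Big\{\sum_yd_ye_y':d_y\ge0,\ \sum_yd_y=\tfrac1{16}\Big\}.$$
The vectors $f_{s,j}$ and the points of $\Delta-\eta e$ have norm at most $1$.

**LEMMA 5.** *Let $s$ be good and $W<j\le LW$. Let $K$ be the convex hull of $0$, $f_{s,j}$, any collection of vectors $f_{s',l}$ with $s'\ne s$, and possibly $\Delta-\eta e$. Let $Z=\zeta e+J_sz_j+Z'$, where $0\le\zeta\le j\eta$ and $Z'$ is a combination of the $e_y'$ with coefficients at most $1$. If $0<\lambda\le W/(144L)$, then $\Pi_K(Z/\lambda)=f_{s,j}$.*

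PROOF. Let $j$ lie in block $i$. We must show that $f_{s,j}$ maximizes on $K$ the affine function
$$\psi(f)=\langle Z-\lambda f_{s,j},\,f+\eta e\rangle .$$
By (4.6),
$$\psi(f_{s,j})=\langle z_j-\lambda g_j,g_j\rangle\ge i/8-9\lambda i^2/W\ge i/16.$$
On the other hand $\psi(0)=\eta(\zeta+\lambda\eta)\le2j\eta^2\le i/16$, and $\psi\le1/16$ on $\Delta-\eta e$. Since $|z_j-\lambda g_j|_\infty\le3i$, (4.7) gives $\psi(f_{s',l})\le3i/50<i/16$. ∎

Below, $c$ denotes positive absolute constants and $\mu$ is given by (1.2).

**THEOREM 4.** *Let $2\le k\le n$, $\kappa\ge1$ and $a_j=1/(j+1)$. If $\mu\ge50$, there is a problem in $\mathcal P(k,\kappa)$, depending on $n$, with the following properties. Its dimension is $O(n^4)$, the map $\Phi_j$ does not depend on $j$, and the $Y_j$ are identically distributed. For a fixed unit vector $e$ and a number $b\ge c(\mu/n)^{1/2}$,*
$$P\big(\langle X_j,e\rangle=b\ \text{ for all }j\le n\big)\ge1-2/n .$$
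*For all values of $\mu$, with absolute constants $c$ and $C$,*
$$c\,\frac\mu n\le\sup_{\mathcal P(k,\kappa)}\mathrm E|X_n|^2\le C\,\frac\mu n.\tag{4.8}$$

PROOF. Let $\mu\ge50$, $L=\lfloor\mu/50\rfloor$ and $W=\lceil n/L\rceil$. From $n\ge k\mu^2$, $n\ge\mu^3$ and $\kappa\ge\mu^2$ we get (4.5) and $\kappa\ge144L^2$. Also $n\le T\le4n$ and $\eta^2\ge c\mu/n$.

Let $Y_j=y_j(s)$ for $j\le T$, with $s$ uniform, and continue with independent uniform variables. Let $K_y$ be the convex hull of $0$, $\Delta-\eta e$ and all $f_{s,j}$ with $y_j(s)=y$. Fix $y_*\in F_0$ and put
$$\Psi(x,y)=\Pi_{K_y}(\kappa x)-v_y,\qquad X_1=\eta e+e'_{y_*}.$$
The map $\Pi_{K_y}(\kappa x)$ is $\kappa$-Lipschitz and vanishes at $0$. It is the gradient of the convex function $\max_{f\in K_y}\{\langle f,x\rangle-|f|^2/(2\kappa)\}$. Thus D2 holds and $\mathrm E\Psi(0,Y_j)=0$.

With $Z_j=jX_j$ and $\lambda=j/\kappa$, the procedure reads
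$$Z_{j+1}=Z_j+v_{Y_j}-\Pi_{K_{Y_j}}(Z_j/\lambda).$$
Fix a good $s$. We prove by induction that, for $j\le n$,
$$Z_j=j\eta e+J_sz_j+Z_j',\tag{4.9}$$
where $Z_j'$ is a combination of the $j$ vectors $e'_{y_*},e'_{Y_1},\dots,e'_{Y_{j-1}}$ with coefficients at most $1$. For $j\le W$ we also claim that these coefficients have sum at least $15j/16$. All this holds for $j=1$. Since $s$ is good, no $f_{s,l}$ with $l\ne j$ is among the generators of $K_{Y_j}$.

*Case $j\le W$.* Let $d=\Pi_\Delta(Z_j'/\lambda)$. Projection on a simplex has the form $\lambda d_y=\max\{\langle Z_j',e_y'\rangle-\tau,0\}$ for some real $\tau$. Summing over the $j$ coordinates above gives $\lambda/16\ge15j/16-j\tau$. Since $\lambda\le j$, we get $\tau\ge7/8$. Hence $d$ is supported on those coordinates.

Put $\psi(f)=\langle Z_j-\lambda(d-\eta e),f+\eta e\rangle$. By the choice of $d$, the maximum of $\psi$ on $\Delta-\eta e$ is $\psi(d-\eta e)=\tau/16>1/32$. Further, $\psi(0)\le2W\eta^2=1/32$. For $s'\ne s$ we have $\psi(f_{s',l})\le1/50$ by (4.7), because $|z_j|_\infty\le1$. So the projection on $K_{Y_j}$ is $d-\eta e$, and the claims hold for $j+1$ with $Z'_{j+1}=Z_j'+e'_{Y_j}-d$.

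*Case $j>W$.* Here $\lambda\le LW/\kappa\le W/(144L)$. By Lemma 5 the projection is $f_{s,j}$. Thus (4.9) holds for $j+1$ with $Z'_{j+1}=Z_j'+e'_{Y_j}$.

It follows that $\langle X_j,e\rangle=\eta$ for all $j\le n$. Now replace $\Psi(x,y)$ by $\Psi(3x,y)/3$ and $X_1$ by $X_1/3$. This divides all iterates by $3$ and puts the problem in $\mathcal P(k,\kappa)$. The first assertion follows with $b=\eta/3$.

This also gives the lower bound in (4.8) for $\mu\ge50$. For $\mu<50$ take $N=1$, $X_1=1$, $\Psi(x,y)=-y$ and independent uniform signs $Y_j$. Then $\mathrm E X_n^2=1/n$. The upper bound is Theorem 2. ∎

REMARK. The lower bound holds equally for any average $\sum_{j\le n}c_jX_j$ with constant weights of sum $1$. In the first construction its $e$-coordinate is $b$ whenever $s$ is good. In the second it is a combination of the orthonormal variables $1,Y_1,\dots,Y_{n-1}$ with coefficients of sum $1$.

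The last theorem shows that other gains do no better. It also shows that the potential in Theorem 3 cannot be allowed to vary freely with time.

**THEOREM 5.** *Let $2\le k\le n$ and $\kappa\ge1$. For any deterministic gains $a_j\in(0,1)$ there is a problem in $\mathcal P(k,\kappa)$, of the additive form $\Phi_j(x,y)=M_j(x)+\Gamma_j(y)$, for which $\mathrm E|X_n|^2\ge c\mu/n$.*

PROOF. Put $\pi_j=\prod_{i<j}(1-a_i)$ and $\omega_j=a_j\pi_n/\pi_{j+1}$ for $j<n$. Then $\pi_n+\sum\omega_j=1$. If $\pi_n\ge1/2$, take $\Psi_j=0$ and $|X_1|=1$.

Otherwise $\sum\omega_j>1/2$. Since $\sum_{m\le n}m^{-3/4}\le4n^{1/4}$, there is an $m<n$ for which the $m$-th largest weight $\omega$ satisfies
$$m\omega\ge\tfrac18(m/n)^{1/4}.\tag{4.10}$$
Let $j_1<\dots<j_m$ carry the $m$ largest weights. For maps $\Xi_l$ chosen below, put $X_1=0$ and
$$\Psi_j(x,y)=\frac\omega{\omega_j}\,\Xi_l\Big(\frac{\pi_nx}{\omega\pi_j},y\Big)\quad\text{if }j=j_l,\qquad\Psi_j=0\quad\text{otherwise}.$$
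The vector $\hat Z_j=\pi_nX_j/(\omega\pi_j)$ changes only at the steps $j=j_l$, where its increment is $-\Xi_l(\hat Z_j,Y_j)$. Also $X_n=\omega\hat Z_n$. The Lipschitz constant of $\Psi_{j_l}$ is at most $1/\omega$ times that of $\Xi_l$. Observations at unused times are taken constant.

Let $\nu=(m/n)^{1/2}\mu$. By (4.10), $m\omega^2\nu\ge\mu/(64n)$. So it suffices to obtain $\mathrm E|X_n|^2\ge cm\omega^2\nu$. If $\nu<200$, take $\Xi_l(z,y)=y$ with independent uniform signs, which gives $\mathrm E|X_n|^2=m\omega^2$.

If $\nu\ge200$, put $L=\lfloor\nu/100\rfloor\ge2$, $W=\lfloor m/L\rfloor$ and $\lambda=W/(144L)$. We have $\nu^2\le m/k$, $\nu^3\le m$ and $W\ge m/(2L)$, so (4.5) holds. Let $K_l$ be the convex hull of $0$ and all $f_{s,l}$ with $s$ good. Put $Y_{j_l}=y_l(s)$ for $l\le LW$, with $s$ uniform, and
$$\Xi_l(z,y)=\begin{cases}-v_y&l\le W,\\ \Pi_{K_l}(z/\lambda)-v_y&W<l\le LW,\\0&l>LW.\end{cases}$$
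Since $L^2\le10^{-4}\kappa m/n$ and $m\omega\ge m/(8n)$, the Lipschitz constant of $\Psi_j$ is at most
$$1/(\lambda\omega)\le288L^2/(m\omega)\le\kappa .$$

For good $s$, induction with Lemma 5 shows that
$$\hat Z_{j_l}=(l-1-W)\eta e+J_sz_l+\sum_{i<l}e'_{y_i(s)}\qquad(W<l\le LW),$$
and that the projection at this step is $f_{s,l}$. Hence $\langle X_n,e\rangle=\omega(L-1)W\eta$, whose square is at least $cm\omega^2\nu$. A uniform $s$ is good with probability at least $1/2$. Rescaling by $3$ as before completes the proof. ∎

REMARK. In Theorems 4 and 5 the dimension grows with $n$. We have not determined the worst rate under D1 in a fixed dimension.

## 5. Examples.

The first example has additive noise, as does Example 1 of [17]. It shows that Theorem 2(i) is sharp for a single problem in $\mathbf R^3$ and all large $n$. Condition D1 is not imposed.

**EXAMPLE 1.** Fix $k\ge4$. Let $U_0,\dots,U_{k-1}$ be independent and uniform on $[0,1)$, and put
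$$Y_j=\sum_{l<k}\binom{j-1}{l}U_l\pmod 1.$$
Any $k$ of the $Y_j$ are independent and uniform, because a nonsingular integer matrix preserves Haar measure on the torus. The first $k$ equations are unitriangular, so $Y_1,\dots,Y_k$ determine the whole sequence.

In $\mathbf R^3=\mathbf C\times\mathbf R$ take $X_1=0$, $a_j=1/(j+1)$ and $\Phi_j(x,y)=x+G_j(jx)-\Gamma_j(y)$. Then $Z_j=jX_j$ satisfies
$$Z_{j+1}=Z_j-G_j(Z_j)+\Gamma_j(Y_j).$$
For $j\le k$ let $G_j=0$ and
$$\Gamma_j(y)=\Big(0,\ \sum_{t\ge0}\big(d_t(y)-\tfrac12\big)3^{-tk-j}\Big),$$
where $d_0(y),d_1(y),\dots$ are the binary digits of $y$. The whole sequence $\{Y_j\}$ is then a Borel function of the real coordinate of $Z_{k+1}$. That coordinate will not change again.

Divide the remaining time into stages $l=1,2,\dots$ of $2l^2$ steps. In the second half of stage $l$, put $G_j=0$ and $\Gamma_j(y)=(e^{2\pi iy},0)$. Let $S_l$ be the sum of these $l^2$ complex increments. Put $r_0=0$ and $r_l=\sum_{t\le l}\min\{|S_t|,t\}\le l^2$.

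In the first half of stage $l$, put $\Gamma_j=0$ and move the complex coordinate to $r_{l-1}S_l/|S_l|$, reading $S_l/|S_l|$ as $1$ if $S_l=0$. Do this by $l^2$ equal changes of modulus and argument. For $l=1$ there is no motion. For $l\ge2$ the initial modulus is $r_{l-2}+|S_{l-1}|\in[r_{l-1},2l^2]$. So the modulus does not increase, and each step has length at most $2+2\pi$.

The planned position and the planned step are Borel functions of the real coordinate. Let $-G_j(z)$ be the planned step when $z$ is the planned position, and let $G_j(z)=0$ elsewhere. Then $\langle z,G_j(z)\rangle\ge0$ and $|G_j|\le9$. Thus A2, B2, C1 and C2 hold.

Four-wise independence gives $\mathrm E|S_l|^2=l^2$ and $\mathrm E|S_l|^4\le2l^4$. By the Paley–Zygmund inequality, $P(|S_l|\ge l/2)\ge1/4$. Hence $\mathrm Er_l\ge l^2/16$. During stage $l$, $|Z_n|$ is at least $r_{l-1}$ minus the modulus of a partial sum of $S_l$. Therefore $\mathrm E|Z_n|\ge(l-1)^2/16-l$. Since $n$ is of order $l^3$ in this stage,
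$$\liminf_{n\to\infty}n^{2/3}\,\mathrm E|X_n|^2>0 .$$

The second example shows that the factor $\log^2n$ in Theorem 3 is needed.

**EXAMPLE 2.** By [11], for arbitrarily large $n$ there are pairwise independent uniform signs $Y_1,\dots,Y_n$ with
$$\mathrm E\max_i|Y_1+\dots+Y_i|\ge c\sqrt n\log n.$$
After reversing their order, changing all signs if necessary and halving $c$, we have $\mathrm E\max_{i\le n+1}\sum_{j=i}^nY_j\ge c\sqrt n\log n$.

Take $N=1$, $X_1=0$, $h(x)=2\max\{-x,0\}$, $h'(0)=0$ and $\gamma_j(y)=-y$ in D3. Then
$$Z_{j+1}=Z_j+Y_j+2\cdot\mathbf 1\{Z_j<0\}.$$
By induction $Z_j\ge-1$, and so $Z_{n+1}\ge-1+\max_i\sum_{j=i}^nY_j$. Hence $\mathrm E|X_{n+1}|^2\ge cn^{-1}\log^2n$ for all sufficiently large such $n$.

## References

[1] BAILLON, J.-B. and HADDAD, G., *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., **26** (1977), 137–150.

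[2] BORODIN, A. N., *A stochastic approximation procedure in the case of weakly dependent observations*, Theory Probab. Appl., **24** (1979), 34–52.

[3] CHAU, H. N., KUMAR, C., RÁSONYI, M. and SABANIS, S., *On fixed gain recursive estimators with discontinuity in the parameters*, ESAIM Probab. Stat., **23** (2019), 217–244.

[4] DUCHI, J. C., AGARWAL, A., JOHANSSON, M. and JORDAN, M. I., *Ergodic mirror descent*, SIAM J. Optim., **22** (2012), 1549–1578.

[5] ETEMADI, N., *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete, **55** (1981), 119–122.

[6] FORT, G., JUDITSKY, A. and LIANG, J., *Stochastic mirror descent under dependent observations*, arXiv:2610.41251 (2026).

[7] HOEFFDING, W., *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., **19** (1948), 293–325.

[8] JOFFE, A., *On a set of almost deterministic k-independent random variables*, Ann. Probab., **2** (1974), 161–162.

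[9] KOREN, T., LIVNI, R., MANSOUR, Y. and SHERMAN, U., *Benign underfitting of stochastic gradient descent*, arXiv:2202.13361 (2022).

[10] KUSHNER, H. J. and YIN, G. G., Stochastic Approximation and Recursive Algorithms and Applications (2nd edition), Springer, New York, 2003.

[11] NARAYANAN, S., *Three-wise independent random walks can be slightly unbounded*, Random Structures Algorithms, **61** (2022), 573–598.

[12] RAGHAVENDRA, P. and TAN, N., *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. ACM–SIAM Symposium on Discrete Algorithms (2012), 373–387.

[13] RAKHLIN, A., SHAMIR, O. and SRIDHARAN, K., *Making gradient descent optimal for strongly convex stochastic optimization*, arXiv:1109.5647 (2011).

[14] SAVARÉ, G., *Weak solutions and maximal regularity for abstract evolution inequalities*, Adv. Math. Sci. Appl., **6** (1996), 377–418.

[15] SCHLISERMAN, M., SHERMAN, U. and KOREN, T., *The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization*, arXiv:2401.12058 (2024).

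[16] SHEN, Y., ZHANG, Y. and ZHOU, W.-X., *SGD with dependent data: optimal estimation, regret, and inference*, arXiv:2601.01371 (2026).

[17] WATANABE, M., *A stochastic approximation with a sequence of dependent random variables*, Bull. Math. Statist., **19** (3/4) (1981), 25–42.
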